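\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}

\title{Almost Sure Convergence of Natural Variational Annealing\\ to All Global Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.} Natural Variational Annealing (NVA) looks for the modes of a nonconvex objective by fitting a Gaussian mixture with stochastic natural gradients while a temperature is lowered. We prove that its black-box version, with bounds on the parameters and a suitable baseline in the gradient estimators, finds all $I$ global modes with probability one. This holds from any initialization, with a constant learning rate, for any mini-batch size and for any schedule $\omega_t=\omega_1t^{-\alpha}$ with $0<\alpha\le1$. One component converges to each global mode, its covariance becomes proportional to the inverse Hessian, and the mixture converges to the zero-temperature limit of the Gibbs measure. It suffices to use $I$ components when the maximal value is known and $I+1$ otherwise, and both numbers are optimal. There are no restarts and no injected noise. Exploration comes from the sampling error of the estimator, which acts multiplicatively on the precision matrix and keeps a component from concentrating at any point whose value is below its baseline.

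\section{Introduction}

Consider an objective $\ell:\R^d\to\R$ with finitely many global modes,
\begin{equation}
\{\xi^*_1,\dots,\xi^*_I\}=\argmax_{\xi\in\R^d}\ \ell(\xi).\tag{P1}\label{eq:problem}
\end{equation}
The task is to recover this whole set from evaluations of $\ell$. \citet{leminh2025} proposed to do so by \emph{Natural Variational Annealing}. In its Gaussian version (NVA-GM), a mixture $q$ with $K$ components follows stochastic natural gradients \citep{lin2019,khan2023} of $\E_q[\ell]+\omega_t\mathcal H(q)$, where $\mathcal H$ is the entropy and the temperature $\omega_t$ decreases to $0$. For $K=I$, they expect the means to converge to the $I$ modes, the covariances to zero, and the weights to those of the zero-temperature Gibbs measure. They support this by simulations, and report knowing no general rule for how slowly one must cool.

The available theory mostly concerns the maximizers of the variational objective. \citet{lu2017} studied optimal Gaussian mixture approximations in the small-noise limit. \citet{leminh2026} proved that optimal mixtures with $K\ge I$ concentrate on the global modes with the right weights. For the iterates, they obtained convergence to stationary sets at a fixed temperature. \citet{fogliani2026} estimated the probability of mode collapse along an annealed gradient flow when the target is a mixture of two Gaussians. These results do not say whether the algorithm solves~\eqref{eq:problem} for a general objective.

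Other methods obtain global guarantees from an explicit exploration device. Simulated annealing uses logarithmic cooling, with a constant set by the depth of the local modes \citep{geman1984,hajek1988}. Multistart methods keep sampling the whole domain \citep{rinnooy1987}, and model reference adaptive search uses growing samples and mixes in its initial distribution \citep{hu2007}. \citet{engquist2022} obtain algebraic rates by injecting noise whose size depends on the current objective value. \citet{huynh2026} obtain almost sure convergence in a similar way when the optimal value is known. These last two results concern a unique optimum. Noise that vanishes at the optimum is also studied, as a model of stochastic gradient descent, by \citet{wojtowytsch2021}.

The idea closest to ours comes from bandits with finitely many arms. \citet{chung2021} showed that the \emph{baseline} subtracted from the rewards, although it leaves the expected update unchanged, can decide whether natural policy gradient commits to a suboptimal arm. \citet{mei2022} proved almost sure global convergence for a value baseline. Those methods have one parameter per arm. A Gaussian can represent only one region of $\R^d$, and its expected natural-gradient dynamics is attracted by every non-degenerate local mode. The noise alone must therefore defeat these attractors, and must then die out at the right places.

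\paragraph{Contributions.} We study NVA-GM with its black-box estimators, in discrete time, with full covariances and the entropy term of the whole mixture. We add bounds on the parameters and a baseline for each component.
\begin{enumerate}
\item \emph{Global convergence of each component.} If the baseline is $\max\ell$, every component converges almost surely to a global mode, at a polynomial rate (Theorem~\ref{th:each}). When $\max\ell=0$, this is the estimator of \citet{leminh2025} without change. The result includes a single Gaussian with no entropy term, that is, a natural evolution strategy \citep{wierstra2014} in natural parameters.
\item \emph{Convergence to the annealed Gibbs measure.} If the baseline is raised for components that duplicate another one, all global modes are found almost surely, and the covariances and the weights have their Laplace limits (Theorem~\ref{th:all}). Every schedule $\omega_1t^{-\alpha}$ with $0<\alpha\le1$ works, whatever the depth of the local modes.
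\item \emph{Optimal number of components.} We need $K\ge I$ if $\max\ell$ is known and $K\ge I+1$ if it is not. The extra component cannot be avoided. For the gradient-based, Hessian-based and fitness-shaped estimators, the same conclusion is false with $K=I$, even when $\max\ell=0$ (Proposition~\ref{prop:lower}).
\end{enumerate}
To our knowledge, this is the first proof that the iterates of a variational annealing method solve~\eqref{eq:problem} for general objectives.

\paragraph{Outline.} Section~\ref{sec:algo} describes the algorithm and Section~\ref{sec:main} states the main results. Section~\ref{sec:single} analyzes one component, treating the others as a perturbation. Section~\ref{sec:mixture} assembles the components. The technical proofs are in the appendices.

\section{Black-box NVA-GM with baselines}\label{sec:algo}

\subsection{Assumptions on the objective}

\begin{assumption}\label{ass}
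The function $\ell$ is continuous and bounded. Its maximum $\ell^*$ is attained exactly at $\xi_1^*,\dots,\xi_I^*$, which lie in the interior of a known compact convex set $\Xi$, and $\limsup_{|\xi|\to\infty}\ell(\xi)<\ell^*$. Near each $\xi_i^*$, $\ell$ is twice continuously differentiable, and $H_i:=-\nabla^2\ell(\xi_i^*)$ is positive definite.
\end{assumption}
This assumption is in force throughout. It puts no condition on the local modes. An objective that is unbounded below can be truncated from below without changing~\eqref{eq:problem}. By Laplace's method \citep{hwang1980}, the Gibbs measure $g_\omega\propto e^{\ell/\omega}$ on $\Xi$ converges weakly as $\omega\to0$ to the \emph{annealed Gibbs measure}
\[
g_0=\sum_{i=1}^I\tilde c_i\,\delta_{\xi_i^*},\qquad \tilde c_i=\frac{(\det H_i)^{-1/2}}{\sum_{j}(\det H_j)^{-1/2}}.
\]

\subsection{Update rules}

We fix a strict upper bound $\bar\beta>\ell^*$, a learning rate $\rho>0$ and a schedule such that
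\begin{equation}\label{eq:rho}
\rho\,(\bar\beta-\inf\ell)\le\tfrac12,\qquad \omega_t=\omega_1t^{-\alpha}.
\end{equation}
Only crude bounds on the range of $\ell$ are needed for this. We also fix any $B\ge1$, $\sigma>0$ and $0<\tau\le\min(1,\sigma^2)$, and set $\tau_t=\tau t^{-2}$. At iteration $t\ge1$, the mixture is $q_t=\sum_k\pi_{k,t}q_{k,t}$ with $q_{k,t}=\N(\mu_{k,t},\Sigma_{k,t})$ and $S_{k,t}=\Sigma_{k,t}^{-1}$. Its parameters satisfy
\begin{equation}\label{eq:box}
\mu_{k,t}\in\Xi,\qquad \tau_tI_d\preceq\Sigma_{k,t}\preceq\sigma^2I_d,\qquad \pi_{k,t}\ge\tau_t\max_j\pi_{j,t}.
\end{equation}
These are constraints of the kind used by \citet{leminh2026}, with the lower bounds relaxed over time. The initial mixture is arbitrary subject to~\eqref{eq:box}.

To update a component $(\mu,S)$, we draw $\xi_b=\mu+S^{-1/2}z_b$ for $b\in[B]$, with $z_b\sim\N(0,I_d)$ independent of each other and of the past. Given scores $y_1,\dots,y_B$, we set
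\begin{gather}
x=\frac\rho B\sum_{b=1}^By_bz_b,\qquad X=-\frac\rho B\sum_{b=1}^By_b(z_bz_b^T-I_d),\label{eq:step}\\
S'=\big(S^{1/2}(I_d+X)S^{1/2}\big)\vee\sigma^{-2},\qquad
\mu_+=\Pi_\Xi\big(\mu+S'^{-1}S^{1/2}x\big),\qquad S_+=S'\wedge\tau_{t+1}^{-1}.\label{eq:update}
\end{gather}
Here $\vee$ and $\wedge$ act on the eigenvalues, and $\Pi_\Xi$ is the Euclidean projection. The scores are $y_b=f_t(\xi_b)-\beta_{k,t}$, where $f_t=\ell-\omega_t\log q_t$ and the baseline $\beta_{k,t}$ is chosen before sampling.

\begin{algorithm}[t]
\caption{Black-box NVA-GM with baselines}\label{alg}
\For{$t=1,2,\dots$}{
\For{$k=1:K$}{
\textsc{Set} $\beta_{k,t}$ by rule (R0), (R1) or (R2).\\
\textsc{Sample} $\xi_1,\dots,\xi_B$ from $q_{k,t}$ and \textsc{compute} $\bar f_{k,t}=B^{-1}\sum_bf_t(\xi_b)$.\\
\textsc{Compute} $(\mu_{k,t+1},S_{k,t+1})$ by \eqref{eq:step}--\eqref{eq:update} with $y_b=f_t(\xi_b)-\beta_{k,t}$.}
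\textsc{Set} $\pi'_k=\pi_{k,t}\exp(\rho\bar f_{k,t})$ and $\pi_{k,t+1}\propto\max(\pi'_k,\ \tau_{t+1}\max_j\pi'_j)$ for $k\in[K]$.}
\end{algorithm}

Without the constraints~\eqref{eq:box} and with $\beta_{k,t}=0$, Algorithm~\ref{alg} is Algorithm~2 of \citet{leminh2025} with their black-box estimators and a constant learning rate. The baseline does not change the conditional expectation of $(x,X)$, so the natural-gradient estimators remain unbiased.

\subsection{Choice of the baselines}

We detect duplicates with the hill--valley test of niching methods \citep{ursem1999,maree2018}. Fix $a\in(0,1)$ such that $(1-a)\xi_i^*+a\xi_j^*$ is not a global mode for any $i\ne j$. Only finitely many values are excluded, so $a$ can be drawn at random. We call component $k$ \emph{redundant} at time $t$ if, for some $j<k$,
\begin{equation}\label{eq:test}
\ell\big((1-a)\mu_{j,t}+a\mu_{k,t}\big)\ge\min\big(\ell(\mu_{j,t}),\ell(\mu_{k,t})\big).
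\end{equation}
Let $\hat\ell_t$ be the largest value of $\ell$ at the current means and at all earlier samples. We consider three rules.
\begin{itemize}
\item[(R0)] $\beta_{k,t}=\ell^*$.
\item[(R1)] $\beta_{k,t}=\bar\beta$ if $k$ is redundant, and $\beta_{k,t}=\ell^*$ otherwise.
\item[(R2)] $\beta_{k,t}=\bar\beta$ if $k$ is redundant or $k=K$, and $\beta_{k,t}=\hat\ell_t$ otherwise.
\end{itemize}
Rules (R0) and (R1) require $\ell^*$, which is known, for example, when one seeks all exact solutions of an inverse problem. Rule (R2) does not use $\ell^*$.

\section{Convergence to the annealed Gibbs measure}\label{sec:main}

Our first result says that no component is trapped by a local mode.

\begin{theorem}[Global convergence of each component]\label{th:each}
Run Algorithm~\ref{alg} with rule (R0), any $K\ge1$, $\omega_1\ge0$ and $\alpha>0$. Almost surely, for each $k$ there is $i(k)\in[I]$ such that
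\[
|\mu_{k,t}-\xi^*_{i(k)}|^2+\tr\Sigma_{k,t}=O(t^{-\theta})\qquad\text{for every }\theta<\min(\alpha,1)/3.
\]
\end{theorem}

Theorem~\ref{th:each} allows several components to have the same limit. Rules (R1) and (R2) exclude this, and we can then identify the limit of the whole mixture. Put $\kappa=1$ if $\alpha<1$, and $\kappa=1+(\rho\omega_1)^{-1}$ if $\alpha=1$.

\begin{theorem}[Convergence to all global modes]\label{th:all}
Let $\omega_1>0$ and $0<\alpha\le1$. Run Algorithm~\ref{alg} with rule (R1) and $K\ge I$, or with rule (R2) and $K\ge I+1$. Almost surely, there is a permutation $k\mapsto i(k)$ of $[I]$ such that, for all $k\le I$,
\begin{equation}\label{eq:laplace}
\omega_t^{-1/2}(\mu_{k,t}-\xi^*_{i(k)})\to0,\qquad \omega_t^{-1}\Sigma_{k,t}\to\kappa H_{i(k)}^{-1},
\end{equation}
and $\pi_{k,t}\to\tilde c_{i(k)}$. The other weights tend to $0$. In particular, $q_t$ converges weakly to $g_0$ almost surely.
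\end{theorem}

When $\alpha<1$, both $q_t$ and $g_{\omega_t}$ approach $\sum_i\tilde c_i\N(\xi_i^*,\omega_tH_i^{-1})$ in total variation. The mixture then tracks the Gibbs measure in total variation, although the cooling is polynomial.

At least $I$ components are needed for~\eqref{eq:laplace}. The next statement shows that one more is needed when $\ell^*$ is unknown. Its proof, in Appendix~\ref{app:lower}, is a classical indistinguishability argument \citep[see][]{stephens1998}.

\begin{proposition}\label{prop:lower}
Consider a Gaussian mixture algorithm whose only access to the objective, at each iteration, is through values or derivatives at $B$ samples per component and at finitely many points in the convex hull of the means. Suppose that on $\ell$, with positive probability, every mean converges to a global mode and $\max_k\tr\Sigma_{k,t}=o(1/\log t)$. Then, for every $\eta>0$, there is an objective $\ell'$, as smooth as $\ell$, with $\ell\le\ell'\le\ell^*+\eta$ and satisfying Assumption~\ref{ass} with the same $I$, on which with positive probability no mean converges to a global mode.
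\end{proposition}

The gradient-based, Hessian-based and fitness-shaped versions of NVA-GM do not change when a constant is added to the objective. For them, the counterexample can be normalized to have maximum $0$. Hence no schedule gives them the conclusion of Theorem~\ref{th:all} for $K=I$ with polynomially decreasing covariances. The black-box estimator is sensitive to such a constant, and our proofs use this sensitivity.

\section{Behavior of a single component}\label{sec:single}

The mechanism is easiest to see for $d=B=1$. Suppose that a narrow component sits at a point where $\ell$ is below the baseline by an amount $N$. Then~\eqref{eq:update} reads $S_+\approx S\,(1+\rho N(z^2-1))$. The random factor has mean one, so its square root has mean less than one. The component therefore widens unless $N$ is small. The difficulty is that this effect fades near a global mode, where it competes with the natural gradient and with the other components, and where the covariance may be very anisotropic.

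\subsection{The other components as a perturbation}

Let $U_i$ be the open ball of radius $r$ about $\xi_i^*$. We fix $r$ so small that:
\begin{itemize}
\item the balls of radius $2r$ are disjoint and contained in $\Xi$;
\item on the $i$-th of them, $\ell$ agrees with some $\ell_i\in C^2(\R^d)$ satisfying $H_i/2\preceq-\nabla^2\ell_i\preceq2H_i$ everywhere;
\item for $\mu_{j,t}\in U_i$ and $\mu_{k,t}\in U_{i'}$, inequality~\eqref{eq:test} holds if and only if $i=i'$.
\end{itemize}
The function $\ell_i$ is obtained by multiplying the second-order Taylor remainder of $\ell$ by a cutoff at scale $r$. The last property follows from concavity if $i=i'$, and from continuity and the choice of $a$ otherwise.

By~\eqref{eq:box}, we have $(\tau_t/K)\,q_{k,t}\le q_t\le(2\pi\tau_t)^{-d/2}$. Hence a sample $\xi=\mu_{k,t}+\Sigma_{k,t}^{1/2}z$ satisfies
\begin{equation}\label{eq:entropy}
|\log q_t(\xi)|\le C\big(\log(t+1)+|z|^2\big).
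\end{equation}

This suggests the following abstraction. Let $\F_t$ denote the information available before sampling at time $t$. A \emph{driven Gaussian} is a sequence $(\mu_t,S_t)$ that obeys the first two constraints of~\eqref{eq:box} and is updated by \eqref{eq:step}--\eqref{eq:update} with
\[
y_b=\ell(\xi_{t,b})-\beta_t+e_{t,b}.
\]
Here $\beta_t\in\{\ell^*,\bar\beta\}$ is $\F_t$-measurable and the errors $e_{t,b}$ are arbitrary $\F_{t+1}$-measurable variables. For $\gamma\in(0,1]$ and a set $J\subseteq[I]$ of \emph{allowed} modes, consider the conditions
\begin{equation}\label{eq:cond}
|e_{t,b}|\le t^{-\gamma}(1+|z_{t,b}|^2)\ \text{ for all }b,\qquad
\beta_t=\begin{cases}\ell^*&\text{if }\mu_t\in U_i,\ i\in J,\\ \bar\beta&\text{if }\mu_t\in U_i,\ i\notin J.\end{cases}
\end{equation}
Outside the balls, $\beta_t$ may take either value. Let $\Omega(\gamma,J)$ be the event that~\eqref{eq:cond} holds for all large $t$.

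\subsection{Capture and exploration}

\begin{proposition}[Capture]\label{prop:capture}
If $J\ne\emptyset$, then almost surely on $\Omega(\gamma,J)$ there is $i\in J$ such that $|\mu_t-\xi_i^*|^2+\tr\Sigma_t=O(t^{-\theta})$ for every $\theta<\gamma/3$.
\end{proposition}

The proof occupies Appendices~\ref{app:global} to~\ref{app:capture}. It uses the Lyapunov function $\min(G,\delta)^p\sqrt{\tr S}$, where $G$ is the expected optimality gap and $p$ is large. The natural gradient decreases the first factor and the noise decreases the second. Each of them can increase the other factor, but by less than the total gain.

\begin{proof}[Proof of Theorem~\ref{th:each}]
Under (R0), each component is a driven Gaussian with $\beta_t=\ell^*$ and $e_{t,b}=-\omega_t\log q_t(\xi_{t,b})$. By~\eqref{eq:entropy}, the event $\Omega(\gamma,[I])$ is sure for every $\gamma<\min(\alpha,1)$. Apply Proposition~\ref{prop:capture}.
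\end{proof}

A component with no allowed mode explores forever. The following statement is proved in Appendix~\ref{app:explore}.

\begin{proposition}[Exploration]\label{prop:explore}
Let $\epsilon\in(0,1)$ and $n_t=\lceil t^\epsilon\rceil$. Almost surely on $\Omega(\gamma,\emptyset)$, for all large $t$:
\begin{enumerate}
\item[(a)] at most $O(\log t)$ times $s\in[t,t+n_t)$ have $\tr S_s>s^{4\epsilon}$;
\item[(b)] $\sum_{t\le s<t+n_t}\big(\ell^*-\ell(\xi_{s,1})\big)\ge\log^2t$;
\item[(c)] $\ell^*-\max_{s<t}\ell(\xi_{s,1})=O(t^{-1/d})$.
\end{enumerate}
\end{proposition}

\section{Behavior of the mixture}\label{sec:mixture}

So far the entropy term has been treated as an error. Once the components have separated, it determines their covariances and their weights. The next proposition is proved in Appendices~\ref{app:averaging} and~\ref{app:fine}.

\begin{proposition}\label{prop:fine}
Let $\omega_1>0$, $0<\theta<\alpha\le1$ and $1\le K'\le K$, and let $i(1),\dots,i(K')\in[I]$ be distinct. Consider the event that, in Algorithm~\ref{alg},
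\begin{enumerate}
\item[(i)] each component $k\le K'$ satisfies $|\mu_{k,t}-\xi^*_{i(k)}|^2+\tr\Sigma_{k,t}=O(t^{-\theta})$, and $\ell(\mu_{k,t})\le\beta_{k,t}\le\ell^*$ for large $t$;
\item[(ii)] each component $j>K'$ satisfies (a) and (b) of Proposition~\ref{prop:explore} with $\epsilon=\theta/8$.
\end{enumerate}
Almost surely on this event, \eqref{eq:laplace} holds and $\pi_{k,t}\to\tilde c_{i(k)}/\sum_{k'\le K'}\tilde c_{i(k')}$ for all $k\le K'$.
\end{proposition}

With $K'=K$, this also refines Theorem~\ref{th:each} whenever the limits are distinct, in particular for $K=1$.

\begin{proof}[Proof of Theorem~\ref{th:all}]
Fix $0<\gamma<\min(\alpha,1/d)$. Under (R2), component $K$ always has baseline $\bar\beta$, so $\Omega(\gamma,\emptyset)$ is sure for it by~\eqref{eq:entropy}. Proposition~\ref{prop:explore}(c) gives $\ell^*-\hat\ell_t=O(t^{-1/d})$. We can thus regard the baseline $\hat\ell_t$ as $\ell^*$ and put the difference in $e_{t,b}$. Under either rule, every component is then a driven Gaussian which almost surely satisfies the error bound in~\eqref{eq:cond} for large $t$.

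We argue by induction on $k\le I$. Suppose that components $1,\dots,k-1$ converge almost surely to distinct modes, and let $J\ne\emptyset$ index the remaining ones. For large $t$, the last property of the balls $U_i$ shows that, when $\mu_{k,t}\in U_i$, component $k$ is redundant exactly if $i\notin J$. Also, $k<K$ under (R2). So $\Omega(\gamma,J)$ holds for component $k$. Proposition~\ref{prop:capture}, applied to each of the finitely many possible sets $J$, shows that it converges to a mode in $J$, at rate $t^{-\gamma/4}$. It is then not redundant for large $t$.

Once the first $I$ components occupy all the modes, any other component is redundant whenever its mean lies in one of the balls. It therefore satisfies $\Omega(\gamma,\emptyset)$ and Proposition~\ref{prop:explore}. We conclude by Proposition~\ref{prop:fine} with $K'=I$ and $\theta=\gamma/4$, applied to each permutation.
\end{proof}

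\section{Conclusion}

We have shown that stochastic natural-gradient annealing of a Gaussian mixture can recover every global mode, with its curvature and its Gibbs weight, almost surely and with the smallest possible number of components. The baseline determines where a component can concentrate, and the schedule determines the limiting covariances and weights. This is why no logarithmic cooling is needed.

The results have limits. They are asymptotic, and we give no bound on the time before capture, which under Assumption~\ref{ass} must be exponential in $d$ in the worst case. The components are kept apart by the baseline, and we do not prove that entropic repulsion does this. The constraints~\eqref{eq:box} are used in the proofs: the lower bound on the weights, in particular, prevents the term $-\omega_t\log\pi_{k,t}$ from cancelling the gap that generates the noise. Finally, we do not treat degenerate global modes, or the limit of the weights when $\alpha>1$.

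\appendix

\section{Notation and local estimates}\label{app:notation}

\paragraph{Notation.} We write $\E_t$ and $\Prob_t$ for conditioning on $\F_t$, and $\|\cdot\|_n$ for the conditional $L^n$ norm. In one-step computations, we drop the index $t$ and mark time $t+1$ by a subscript $+$. The positive constants $c,C$ may depend on $\ell$, on the hyperparameters and on any quantity shown as a subscript. With $\xi=\mu+\Sigma^{1/2}z$ and $z\sim\N(0,I_d)$, we define
\[
T=\tr S,\qquad G=\ell^*-\E\ell(\xi),\qquad \Delta=(x,X),\qquad
h=(h_1,h_2)=\big(\E[\ell(\xi)z],\,-\E[\ell(\xi)(zz^T-I_d)]\big).
\]
Pairs carry the inner product $\langle(x,X),(x',X')\rangle=x^Tx'+\frac12\tr(XX')$, which is the Fisher metric. We put $\Gamma=|h|$.

\paragraph{Martingale tools.} We use the conditional Borel--Cantelli lemma: events $A_t\in\F_{t+1}$ occur finitely often, almost surely on $\{\sum_t\Prob_t(A_t)<\infty\}$. We also use the theorem of \citet{robbins1971}: if $Z_t,a_t,b_t\ge0$ are adapted and $\E_tZ_{t+1}\le(1+a_t)Z_t+b_t$, then $Z_t$ has a finite limit, almost surely on $\{\sum_t(a_t+b_t)<\infty\}$.

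\paragraph{Localization.} To prove Propositions~\ref{prop:capture} and~\ref{prop:explore}, we may assume that~\eqref{eq:cond} holds surely from a deterministic time $t_0$ on. Indeed, from time $t_0$, run a second driven Gaussian with the same $z_{t,b}$, with the errors truncated at the bound in~\eqref{eq:cond}, and with the baseline switched whenever~\eqref{eq:cond} requires it. It coincides with the first one on the event that~\eqref{eq:cond} holds for all $t\ge t_0$, and these events increase to $\Omega(\gamma,J)$. We make this assumption in Appendices~\ref{app:global} to~\ref{app:explore}.

\begin{lemma}\label{lem:local}
There is $\delta_0\in(0,1)$ with the following property. If $G\le\delta_0$, then $m:=\mu-\xi_i^*$ satisfies $|m|<r/2$ for some $i$ and, with $\bar H=-\E\nabla^2\ell_i(\xi)$, we have for all $n\ge1$
\begin{gather}
c(|m|^2+\tr\Sigma)\le G\le\|\ell(\xi)-\ell^*\|_n\le C_n(|m|^2+\tr\Sigma),\label{eq:gap}\\
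h_2=\Sigma^{1/2}\bar H\Sigma^{1/2}+O((\tr\Sigma)^2),\label{eq:h2}\\
\|\ell(\xi)-\E\ell(\xi)\|_n\le C_n\Gamma,\qquad c\big(G/T+(\tr\Sigma)^2\big)\le\Gamma^2\le CG^2.\label{eq:gamma}
\end{gather}
\end{lemma}

\begin{proof}
The gap $G$ is continuous on the compact set $\Xi\times\{0\preceq\Sigma\preceq\sigma^2I_d\}$ and vanishes only at the points $(\xi_i^*,0)$. So $|m|$ and $\tr\Sigma$ are as small as we wish if $\delta_0$ is small. For $\mu\in U_i$, the difference $\ell-\ell_i$ vanishes within distance $r$ of $\mu$ and grows at most quadratically. Hence
\begin{equation}\label{eq:tail}
|\ell(\xi)-\ell_i(\xi)|\le C_n|\xi-\mu|^{2n}\qquad\text{for all }n\ge1.
\end{equation}
With the bounds on $\nabla^2\ell_i$, this gives~\eqref{eq:gap}, and then $\Gamma\le C\|\ell(\xi)-\ell^*\|_2\le CG$. Gaussian integration by parts for $\ell_i$ and~\eqref{eq:tail} give~\eqref{eq:h2}. Taking the trace gives $\Gamma\ge c\tr\Sigma$.

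By Taylor's formula, $\ell(\xi)=\ell_i(\mu)+z^T\Sigma^{1/2}\nabla\ell_i(\mu)$ up to a remainder whose $L^n$ norm is at most $C_n\tr\Sigma$. Thus $|\Sigma^{1/2}\nabla\ell_i(\mu)|\le|h_1|+C\tr\Sigma\le C\Gamma$, and the first bound in~\eqref{eq:gamma} follows. Finally, $\Sigma\succeq I_d/T$ and $|\nabla\ell_i(\mu)|\ge c|m|$, so $|m|^2/T\le C\Gamma^2$ and $\tr\Sigma/T\le(\tr\Sigma)^2\le C\Gamma^2$.
\end{proof}

\section{Drift of the precision below the baseline}\label{app:global}

In this section, we show that a narrow component widens when its expected value is below its baseline. Only the continuity and the boundedness of $\ell$ are used.

\begin{lemma}\label{lem:global}
We always have $T_+\le CT(1+|\Delta|)$. For every $\delta>0$ there are $c_\delta,T_\delta>0$ such that, for large $t$,
\[
\E\sqrt{T_+}\le(1-c_\delta)\sqrt T\qquad\text{whenever }\ \beta-\E\ell(\xi)\ge\delta\ \text{ and }\ T\ge T_\delta.
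\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|_*$ for the nuclear norm. By~\eqref{eq:update}, $T_+\le\|S^{1/2}(I_d+X)S^{1/2}\|_*+d\sigma^{-2}$. The first claim follows, since $\|S^{1/2}MS^{1/2}\|_*\le T\|M\|_{\rm op}$ for every $M$, and $T\ge d\sigma^{-2}$.

Let $w_b=\rho(\beta-\ell(\xi_b))$, which lies in $[0,1/2]$ by~\eqref{eq:rho}. Without the errors, $X$ would be $X^0=B^{-1}\sum_bw_b(z_bz_b^T-I_d)$, and $I_d+X^0\succeq I_d/2$. With $A=S/T$, we obtain
\[
\frac{T_+}T\le1+W^0+\|X-X^0\|_{\rm op}+\frac{d}{\sigma^2T},\qquad W^0=\frac1B\sum_bw_b(z_b^TAz_b-1).
\]
Therefore $\E\sqrt{T_+/T}\le\E\sqrt{1+W^0}+C(t^{-\gamma/2}+T^{-1/2})$. It suffices to show that $\E\sqrt{1+W^0}$ stays below a constant less than $1$ for large $T$.

Take any sequence of states with $T\to\infty$ and $\beta-\E\ell(\xi)\ge\delta$. Along a subsequence, $(\mu,\Sigma,A,\beta)$ converges, and so does $\E\sqrt{1+W^0}$ by dominated convergence. Since $A\Sigma=I_d/T$, the limit satisfies $A\Sigma=0$. In the limit, $z_b^TAz_b$ is thus independent of $\Sigma^{1/2}z_b$, hence of $w_b$. Moreover $\tr A=1$ and $\E w_b\ge\rho\delta$. So the limiting $W^0$ is centered and has positive variance, and $\E\sqrt{1+W^0}<1$ by the strict form of Jensen's inequality.
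\end{proof}

\section{The Lyapunov function}\label{app:lyapunov}

For $p\ge2$ and $0<\delta\le\min(\delta_0,\bar\beta-\ell^*)$, we define
\[
V=\hat G^{\,p}\sqrt T,\qquad \hat G=\begin{cases}\min(G,\delta)&\text{if }\mu\in\bigcup_{i\in J}U_i,\\ \delta&\text{otherwise,}\end{cases}
\qquad \mathcal C=\{\hat G=\delta,\ T\le T_\delta\}.
\]

\begin{lemma}\label{lem:lyapunov}
For every large enough $p$, one can choose $\delta$ such that, for large $t$ and $(\mu_t,S_t)\notin\mathcal C$,
\begin{equation}\label{eq:drift}
\E_tV_{t+1}\le\big(1-c_p\,t^{-2\gamma/3}\big)V_t+C_p\,t^{1-\gamma p/3}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\hat G=\delta$. Then either $G\ge\delta$, or $\mu\in U_i$ for some $i\notin J$ and $\beta=\bar\beta$. In both cases $\beta-\E\ell(\xi)\ge\delta$. Since $V_+\le\delta^p\sqrt{T_+}$, Lemma~\ref{lem:global} gives~\eqref{eq:drift}.

From now on $\hat G=G<\delta$, so that $\mu\in U_i$ with $i\in J$, and $\beta=\ell^*$. By~\eqref{eq:gap},
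\begin{equation}\label{eq:delta}
\E\Delta=\rho h+O(t^{-\gamma}),\qquad \|\Delta\|_n\le C_n(G+t^{-\gamma}).
\end{equation}

\paragraph{Effect of a small step.} Let $\mathcal E=\{|\Delta|\le1/8\}$. If $\delta$ is small, then on $\mathcal E$ the operations $\vee\,\sigma^{-2}$ and $\Pi_\Xi$ are inactive and $\mu_+\in U_i$. In the coordinates $z$, the law $\N(\mu_+,S'^{-1})$ is $\N((I_d+X)^{-1}x,(I_d+X)^{-1})$. Its density with respect to $\N(0,I_d)$ is
\[
1+x^Tz-\tfrac12\tr\big(X(zz^T-I_d)\big)+\text{remainder},
\]
where the remainder is centered and has norm at most $C|\Delta|^2$ in $L^2(\N(0,I_d))$. We integrate $\ell-\E\ell$ against this density and use~\eqref{eq:gamma}. The gap of $\N(\mu_+,S'^{-1})$ is therefore at most $G-\langle h,\Delta\rangle+C\Gamma|\Delta|^2$. The last operation in~\eqref{eq:update} adds at most $\tau_{t+1}I_d$ to the covariance. By the Hessian bound on $\ell_i$ and~\eqref{eq:tail}, it changes the gap by at most $C(t^{-2}+G^4)$. Thus, on $\mathcal E$,
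\begin{equation}\label{eq:onestep}
\hat G_+\le G-\langle h,\Delta\rangle+C(\Gamma|\Delta|^2+G^4+t^{-2}),\qquad T_+\le T(1+W),\quad W:=\tr(SX)/T.
\end{equation}

\paragraph{Case $G<t^{-\gamma/3}$.} By~\eqref{eq:onestep}, $\hat G_+\le Ct^{-\gamma/3}$ on $\mathcal E$. By~\eqref{eq:delta}, $\Prob(\mathcal E^c)\le C_pt^{-\gamma p/3}$. Since $\hat G_+\le1$ and $\sqrt{T_+}\le Ct$, we get $\E V_+\le C_pt^{1-\gamma p/3}$.

\paragraph{Case $G\ge t^{-\gamma/3}$.} Now $t^{-\gamma}\le G^3$, $t^{-2}\le G^4$, and $\Prob(\mathcal E^c)\le C_nG^n$ for every $n$. Since $V_+/V\le CG^{-p}(1+|\Delta|)$, the event $\mathcal E^c$ contributes at most $C_pG^3$ to $\E V_+/V$. On $\mathcal E$, we have $\hat G_+/G\le1+Y$ with
\[
Y=-\langle h,\Delta\rangle/G+C(\Gamma|\Delta|^2/G+G^3).
\]
There $Y$ is bounded, $Y\ge-1$ and $|W|\le1/4$. Using $(1+Y)^p\le1+pY+C_pY^2$, $\sqrt{1+W}\le1+W/2-W^2/16$ and Young's inequality for the cross term, we find
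\begin{equation}\label{eq:product}
V_+/V\le1+pY+W/2-W^2/32+C_pY^2\qquad\text{on }\mathcal E.
\end{equation}
Taking the expectation of the right-hand side over the whole space, instead of $\mathcal E$, costs at most $C_pG^3$.

We estimate the four moments. By~\eqref{eq:delta} and $\Gamma G=(\Gamma^2/G)^{1/2}G^{3/2}$,
\[
\E Y\le-\rho\Gamma^2/G+C(\Gamma G+G^3)\le-\rho\Gamma^2/(2G)+CG^3,\qquad \E Y^2\le C(\Gamma^2+G^6).
\]
By~\eqref{eq:h2} and~\eqref{eq:gamma},
\[
\E W\le\rho\tr\bar H/T+C\big((\tr\Sigma)^2+G^3\big)\le C\Gamma^2/G+CG^3.
\]
Finally, $y_b=-G+(\ell(\xi_b)-\E\ell(\xi))+e_b$. With $A=S/T$, this shows that $W$ differs from $\rho GB^{-1}\sum_b(z_b^TAz_b-1)$ by at most $C(\Gamma+G^3)$ in $L^2$. The latter variable has variance $2\rho^2G^2\tr(A^2)/B\ge2\rho^2G^2/(dB)$. Hence $\E W^2\ge cG^2-C(\Gamma^2+G^6)$.

Inserting these bounds in~\eqref{eq:product} gives
\[
\frac{\E V_+}V\le1-\Big(\frac{p\rho}2-C\Big)\frac{\Gamma^2}G+C_p\Gamma^2-cG^2+C_pG^3,
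\]
where $c$ and $C$ depend on neither $p$ nor $\delta$. Take $p$ with $p\rho/2\ge C+1$, and then $\delta$ with $C_p\delta\le\min(1,c/2)$. The right-hand side is at most $1-cG^2/2\le1-ct^{-2\gamma/3}/2$.
\end{proof}

\section{Capture by an allowed mode}\label{app:capture}

It remains to control the visits to $\mathcal C$. We show that suitable samples lead from any state to a state where $V$ is small.

\begin{lemma}\label{lem:steer}
Let $J\ne\emptyset$ and $\bar V>0$. There are $n\ge1$ and $c_*>0$ such that, for large $t$ and $(\mu_t,S_t)\in\mathcal C$, the process enters $\mathcal O=\{\hat G<\delta,\ V<\bar V\}$ within $n$ steps with $\Prob_t$-probability at least $c_*$.
\end{lemma}

\begin{proof}
Consider first an ideal step, with no errors and no upper bound on $S_+$, in which all $B$ samples equal $\mu+u$. We may choose $u$ after seeing $\beta$. With $w=\rho(\beta-\ell(\mu+u))\in[0,1/2]$, the step is
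\[
S_+=\big((1-w)S+wSuu^TS\big)\vee\sigma^{-2},\qquad \mu_+=\Pi_\Xi(\mu-wS_+^{-1}Su).
\]
Since there are finitely many global modes, the maximum of $\ell^*-\ell$ on a segment of fixed length in a fixed bounded region is bounded below by a positive constant. From any state, we reach $\mathcal O$ in three phases.

\emph{Widening.} If $u^TSu\le1/2$, the matrix in parentheses is at most $(1-w/2)S$. The largest eigenvalue of $S$ then never increases, so the admissible $u$ always include a fixed ball, and we can keep $w$ bounded below. After boundedly many steps, $S=\sigma^{-2}I_d$.

\emph{Moving.} Fix $i\in J$, let $v$ be the unit vector pointing from $\mu$ to $\xi_i^*$, and take $u=-\lambda v$ with $\lambda\in[0,\sigma]$. Then $S_+=S$ and, before projection, the mean moves by $\lambda wv$. The function $\lambda\mapsto\lambda w$ is continuous, vanishes at $0$, and has a maximum bounded below. Since $\Xi$ is convex, we can reach $\mu=\xi_i^*$ exactly in boundedly many steps.

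\emph{Narrowing.} For $j=1,\dots,d$, take $u$ equal to $\lambda$ times the $j$-th basis vector, with $\lambda$ large. Then $w$ is bounded below by Assumption~\ref{ass}, and $S$ stays diagonal. Step $j$ raises the $j$-th entry from $\sigma^{-2}$ to order $\lambda^2$, multiplies the earlier entries by a factor in $[1/2,1]$, leaves the later ones at $\sigma^{-2}$, and moves the mean by $O(1/\lambda)$. At the end, $G=O(\lambda^{-2})$ and $V=O(\lambda^{1-2p})$, so the state is in $\mathcal O$.

As $\beta$ takes two values, this strategy is a finite tree whose leaves lie in the open set $\mathcal O$. The update is continuous in the state, the samples and the errors. For bounded states and samples, the errors tend to $0$ and the upper bound on $S_+$ is inactive as $t\to\infty$. By backward induction on the tree, every node has a neighborhood from which, for large $t$, the true process reaches $\mathcal O$ in boundedly many steps with probability bounded below. Finitely many neighborhoods of initial states cover the compact set $\{T\le T_\delta\}\supseteq\mathcal C$.
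\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:capture}]
Take $p>9/\gamma$ and $\delta$ as in Lemma~\ref{lem:lyapunov}. On $\mathcal C$, we have $V\ge V_*:=\delta^p\sqrt d/\sigma$. Let $\bar V=V_*/4$. By~\eqref{eq:drift}, $V_t+C_p\sum_{s\ge t}s^{1-\gamma p/3}$ is a non-negative supermartingale until the process hits $\mathcal C$. Started in $\mathcal O$ at a large time, the process therefore hits $\mathcal C$ with probability at most $1/2$.

Let $\mathcal A$ be the event that $\mathcal C$ is visited finitely often. By Lemma~\ref{lem:steer}, $\Prob_t(\mathcal A)\ge c_*/2$ whenever $t$ is large and $(\mu_t,S_t)\in\mathcal C$. By L\'evy's zero--one law, $\Prob_t(\mathcal A)\to0$ almost surely on $\mathcal A^c$. Hence $\mathcal A$ is almost sure.

Put $\nu=\gamma p/3-3$. Since $2\gamma/3<1$, inequality~\eqref{eq:drift} now gives, almost surely for all large $t$,
\[
\E_t\big[(t+1)^\nu V_{t+1}\big]\le t^\nu V_t+C_pt^{-2}.
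\]
By the Robbins--Siegmund theorem, $t^\nu V_t$ is bounded, so $\hat G_t=O(t^{-\gamma/3+3/p})$. For large $t$, the mean thus lies in an allowed ball and $G_t=\hat G_t$. By~\eqref{eq:delta} and the conditional Borel--Cantelli lemma, $\mathcal E$ occurs at all large times, so the mean eventually stays in one ball. The claim follows from~\eqref{eq:gap}, as $p$ is arbitrarily large.
\end{proof}

\section{Components with no allowed mode}\label{app:explore}

\begin{proof}[Proof of Proposition~\ref{prop:explore}]
When $J=\emptyset$, we always have $\beta-\E\ell(\xi)\ge\min(\delta_0,\bar\beta-\ell^*)$. Lemma~\ref{lem:global} gives $\E_s\sqrt{T_{s+1}}\le(1-c)\sqrt{T_s}+C$ for large $s$. Since $\sqrt{T_s}\le Cs$, there are integers $L=L_t=O(\log t)$ and a constant $C_1$ such that
\begin{equation}\label{eq:forget}
\E_s\sqrt{T_{s+L}}\le C_1\qquad\text{for }t/2\le s\le2t.
\end{equation}

Call $s\in[t,t+n_t)$ bad if $T_s>s^{4\epsilon}$. Given $\F_{s-L}$, this has probability at most $C_1t^{-2\epsilon}$. So a given residue class modulo $L$ contains $j$ bad times with probability at most $(C_1n_tt^{-2\epsilon})^j$. Taking $j=\lceil3/\epsilon\rceil$, a union bound over the classes and the Borel--Cantelli lemma give (a).

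By~\eqref{eq:forget}, $T_{s+L}\le4C_1^2$ with $\Prob_s$-probability at least $1/2$. In that case, the density of $\xi_{s+L,1}$ is bounded below on $\Xi$. Hence a Borel set $E\subseteq\Xi$ is missed during $n$ consecutive iterations in $[t,2t]$ with probability at most $\exp(-c\,\mathrm{vol}(E)\lfloor n/(L+1)\rfloor)$. For (b), take $n=\lceil\log^3t\rceil$ and a fixed closed ball $E$ containing no global mode. Almost surely, for large $t$, it is hit at least $\lfloor n_t/n\rfloor$ times in $[t,t+n_t)$. For (c), take $n=t$ and the ball of radius $t^{-1/(2d)}$ about $\xi_1^*$, on which $\ell^*-\ell\le Ct^{-1/d}$.
\end{proof}

\section{An averaging lemma}\label{app:averaging}

An exploring component can disturb the others at rare times. The following lemma allows for such errors. Let $0<\epsilon<\alpha\le1$ and $n_t=\lceil t^\epsilon\rceil$. We call $[t,t+n_t)$ a \emph{block}, and a sequence $\chi_t\ge0$ \emph{negligible} if its average over $[t,t+n_t)$ tends to $0$.

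\begin{lemma}\label{lem:avg}
Let $D_t\ge0$ be adapted, let $\zeta_t$ be $\F_{t+1}$-measurable with $\E_t\zeta_t=0$, and let $c>0$. Consider the event that
\begin{equation}\label{eq:rec}
D_{t+1}\le(1-c\,\omega_t)D_t+(1+D_t)(\zeta_t+\omega_t\chi_t)
\end{equation}
for all large $t$ and some negligible $\chi$, and that $\|\zeta_t\|_n=O(t^{-c})$ and $\|\zeta_t\|_n\mathbf 1_{\{D_t\le1\}}=O(\omega_t\log t)$ for every $n$. Almost surely on this event, $D_t\to0$.
\end{lemma}

\begin{proof}
The conditional Borel--Cantelli lemma gives $\zeta_t\to0$. With $Y_t=\log(1+D_t)$, we have for large $t$
\[
Y_{t+1}-Y_t\le\log\Big(1+\zeta_t+\omega_t\chi_t-c\,\omega_t\frac{D_t}{1+D_t}\Big).
\]
Fix $\eta\in(0,1/2)$. Suppose that $D_t>\eta$ for all large $t$. Then $Y_{t+1}-Y_t\le\log(1+\zeta_t)+\omega_t(2\chi_t-c_\eta)$. The product $\prod_{s<t}\max(1+\zeta_s,1/2)$ is bounded by the Robbins--Siegmund theorem, because $\E_t[|\zeta_t|;|\zeta_t|>1/2]$ is summable. Also $\sum_t\omega_t(2\chi_t-c_\eta)=-\infty$, because $\omega_t$ is asymptotically constant on blocks and $\sum_t\omega_t=\infty$. So $Y_t\to-\infty$, which is impossible. Thus $D_t\le\eta$ infinitely often.

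Let $\zeta'_t=\zeta_t\mathbf 1_{\{D_t\le1\}}$ and fix $n>8/\epsilon$. We set $\zeta'_t$ to $0$ at the predictable times where $\|\zeta'_t\|_n>\omega_t\log^2t$, which are finitely many on our event. By Burkholder's inequality, the largest absolute partial sum of $\zeta'$ over $[t,t+n_t)$ has $L^n$ norm $O(\sqrt{n_t}\,\omega_t\log^2t)$. By the Borel--Cantelli lemma, it is eventually at most $n_t^{3/4}\omega_t$. So the sum of $\zeta'_s+\omega_s(\chi_s-c_\eta)$ is negative over every late block, and it is $o(1)$ over a partial block since $n_t\omega_t\to0$. Over any late interval, this sum is at most $o(1)$.

While $\eta<D_s\le2\eta$, these terms bound the increments of $Y$. A step starting from $D_s\le\eta$ increases $Y$ by at most $o(1)$. Hence $D$ crosses from $[0,\eta]$ to $(2\eta,\infty)$ only finitely often, and $\limsup D_t\le2\eta$.
\end{proof}

\section{Limits of the covariances and the weights}\label{app:fine}

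In this section, we prove Proposition~\ref{prop:fine}. We work on the event of its statement, and the symbols $O$ and $o$ are pathwise. We call the components $k\le K'$ \emph{settled}. By the Borel--Cantelli lemma, all the samples drawn at time $t$ have $|z|^2=O(\log t)$.

\paragraph{Step 1: the other weights vanish.} Let $k\le K'<j$. By~\eqref{eq:entropy} and (i), for large $t$,
\[
|\bar f_{k,t}-\ell^*|\le t^{-\theta/2},\qquad \bar f_{j,t}-\ell^*\le t^{-\theta/2}-\lambda_t,
\]
where $B\lambda_t\ge0$ is the value of $\ell^*-\ell$ at the first sample of component $j$. Put $Y_t=\log(\pi_{j,t}/\pi_{k,t})$. Distinguishing whether or not the weight of $j$ is raised to its lower bound, we get
\begin{equation}\label{eq:ratio}
Y_{t+1}\le\max\big(Y_t+2\rho t^{-\theta/2}-\rho\lambda_t,\ 0\big).
\end{equation}
We have $|Y_t|=O(\log t)$ and $n_tt^{-\theta/2}\to0$, while $\lambda$ sums to at least $B^{-1}\log^2t$ over $[t,t+n_t)$. The maximum must therefore be given by its second argument at some time in every late block. This yields $\limsup Y_t\le0$, so
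\begin{equation}\label{eq:lighter}
\pi_{j,t}\le2\pi_{k,t}\qquad\text{for all }k\le K'<j\text{ and large }t.
\end{equation}
Now take $Y_t=\log(\pi_{j,t}/\max_{k\le K'}\pi_{k,t})$. By~\eqref{eq:lighter}, inequality~\eqref{eq:ratio} holds with $0$ replaced by $\log(2\tau_{t+1})$. The same argument gives $\pi_{j,t}=O(t^{-2})$.

\paragraph{Step 2: the settled components decouple.} For $k\le K'$, let $R_k=\log\big(q_t/(\pi_{k,t}q_{k,t})\big)$, evaluated at $\xi=\mu_{k,t}+\Sigma_{k,t}^{1/2}z$. As in~\eqref{eq:entropy}, $0\le R_k\le C(\log t+|z|^2)$ for $t\ge2$. We claim that $\chi_t:=\max_{k\le K'}\|R_k\|_2$ is negligible.

Consider the times at which $\tr S_{j,t}\le t^{4\epsilon}$ for all $j>K'$. For such $j$, \eqref{eq:lighter} and $4\epsilon<\theta$ give
\[
\frac{\pi_{j,t}q_{j,t}(\xi)}{\pi_{k,t}q_{k,t}(\xi)}\le2\,(\tr S_{j,t}\tr\Sigma_{k,t})^{d/2}e^{|z|^2/2}=o(1)\,e^{|z|^2/2}.
\]
For a settled $j\ne k$, the ratio is also at most $o(1)e^{|z|^2/2}$ when $\xi\in U_{i(k)}$, because there $q_{j,t}\le Ct^d\exp(-ct^\theta)$, and the ratio of weights is $O(t^2)$. The event $\xi\notin U_{i(k)}$ has probability smaller than any power of $1/t$. By dominated convergence, $\chi_t\to0$ along these times. By (ii), each block contains $O(\log t)$ other times, and at those $\chi_t=O(\log t)$. This proves the claim.

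\paragraph{Step 3: means and covariances.} Fix a settled component. Write $\xi^*$ for its mode, $i$ for the index of that mode, $H=H_i$ and $m=\mu-\xi^*$. Define
\[
\Sigma^*_t=\kappa\omega_tH^{-1},\qquad A=S^{1/2}\Sigma^*S^{1/2},\qquad u=S^{1/2}m,\qquad D=\tr A-\log\det A-d+|u|^2.
\]
Then $D$ is twice $\mathrm{KL}(\N(\xi^*,\Sigma^*)\,\|\,\N(\mu,\Sigma))$, and $D\to0$ implies~\eqref{eq:laplace}. Note that $\tr A+|u|^2\le C(1+D)$.

By (i), $0\le\ell^*-\beta\le CG$. With~\eqref{eq:entropy} and~\eqref{eq:gap}, we get $\|\Delta\|_n=O(G+\omega\log t)$ and, pathwise, $|\Delta|=O((G+\omega)\log^2t)$. In particular, $|\Delta|^2=o(G+\omega)$, and the operations $\vee\,\sigma^{-2}$ and $\Pi_\Xi$ are eventually inactive. We follow $D$ through three changes.

First, replace $(\mu,S)$ by $(\mu_+,S')$. Then $\tr A$ becomes $\tr(A(I_d+X))$, the term $\log\det A$ increases by $\log\det(I_d+X)$, and $|u|^2$ becomes $u^T(I_d+X)u+2u^Tx+x^T(I_d+X)^{-1}x$. So $D$ changes by $\Lambda(\Delta)+O(|\Delta|^2)$, where
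\[
\Lambda(\Delta)=\tr((A-I_d)X)+u^TXu+2u^Tx,\qquad |\Lambda(\Delta)|\le C(1+D)|\Delta|.
\]

Second, replace $\Sigma_t^*$ by $\Sigma^*_{t+1}=(1-\eta_t)\Sigma^*_t$, where $\eta_t=1-\omega_{t+1}/\omega_t$. This changes $D$ by $-\eta_t(\tr A-d)+o(\omega)(1+D)$. The definition of $\kappa$ gives $\eta_t+\rho\omega_t=\rho\kappa\omega_t+o(\omega_t)$.

Third, lower the eigenvalues of $S'$ that exceed $\tau_{t+1}^{-1}$. For large $t$ we have $\Sigma^*_{t+1}\succeq\tau_{t+1}I_d$, so $D$ is non-decreasing in each such eigenvalue. This change does not increase $D$.

We now compute the mean step. Up to an $\F_t$-measurable constant, the score is $\ell(\xi)+\omega|z|^2/2-\omega R_k$. By~\eqref{eq:tail} and Gaussian integration by parts,
\[
\E\Delta=\rho\big(\Sigma^{1/2}\E\nabla\ell_i(\xi),\ \Sigma^{1/2}\bar H\Sigma^{1/2}-\omega I_d\big)+O(\omega\chi)+o(\omega).
\]
Here $\bar H=H+o(1)$ and $\E\nabla\ell_i(\xi)=-Hm+o(\sqrt G)$. Also, $\tr(\Sigma^*H)=\kappa\omega d$ and $\tr(\Sigma H)=\kappa\omega\tr A^{-1}$. Writing $\chi'$ for negligible sequences of the form $O(\chi)+o(1)$, we find
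\[
\Lambda(\E\Delta)\le\rho\kappa\omega(d-\tr A^{-1})-\rho\,m^THm-\rho\omega(\tr A-d+|u|^2)+o(G)+\omega\chi'(1+D).
\]
Let $\Psi=\tr(A+A^{-1}-2I_d)$. Adding the three changes gives
\[
D_+-D\le\Lambda(\Delta-\E\Delta)-\rho\kappa\omega\Psi-\rho\,m^THm-\rho\omega|u|^2+o(G)+\omega\chi'(1+D).
\]
By~\eqref{eq:gap} and $\tr A^{-1}\le\Psi+2d$, we have $G\le C(m^THm+\omega\Psi+\omega)$. So half of the negative terms absorb $o(G)$, up to $o(\omega)$. Moreover, $\Psi\ge\tr A-\log\det A-d$ and $\kappa\ge1$. We obtain~\eqref{eq:rec} with $c=\min(\rho/2,\theta)$ and $\zeta=\Lambda(\Delta-\E\Delta)/(1+D)$. The moment conditions of Lemma~\ref{lem:avg} hold, because $\|\zeta\|_n=O(G+\omega\log t)$, and $G\le C\omega$ when $D\le1$. Hence $D_t\to0$.

\paragraph{Step 4: weights.} For $k\le K'$, put $v_k=\log(\pi_k/\tilde c_{i(k)})$. Step 3 shows that the gap of component $k$ is $G_k=\kappa\omega d/2+o(\omega)$, and that
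\[
\mathcal H(q_k)=\tfrac d2\log(2\pi e\kappa\omega)-\tfrac12\log\det H_{i(k)}+o(1).
\]
Since $\E\bar f_k=\ell^*-G_k-\omega\log\pi_k+\omega\mathcal H(q_k)-\omega\E R_k$, we get
\[
\E\bar f_k=(\text{a term independent of }k)-\omega v_k+O(\omega\chi').
\]
The noise $\nu_k=\rho(\bar f_k-\E\bar f_k)$ is $O(\omega\log t)$, both pathwise and in every $L^n$. Let $v^\circ$ and $\nu^\circ$ be the vectors $(v_k)_{k\le K'}$ and $(\nu_k)_{k\le K'}$ with their averages subtracted, and now set $D=|v^\circ|^2$. Before the lower bound on the weights is enforced, the update turns $v^\circ$ into $(1-\rho\omega)v^\circ+\nu^\circ+O(\omega\chi')$. Since $\chi'=O(\log t)$, squaring gives~\eqref{eq:rec} with $\zeta=2(1-\rho\omega)(v^\circ)^T\nu^\circ/(1+D)$.

For large $t$, enforcing the lower bound does not increase $D$. Indeed, let $M$ be the largest of the updated $v_k$. By~\eqref{eq:box}, all of them are at least $M-2\log t-C$, so their average is at least $M-2(1-1/K')\log t-C$. By~\eqref{eq:lighter}, a coordinate that is raised ends below $M-2\log t+C$, hence below this average. Raising it reduces the sum of squared distances to the old average, and recentering reduces it further.

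Lemma~\ref{lem:avg} gives $D_t\to0$, that is, $\pi_{k,t}/\pi_{k',t}\to\tilde c_{i(k)}/\tilde c_{i(k')}$ for $k,k'\le K'$. With Step 1, this proves Proposition~\ref{prop:fine}. \qed

\section{Necessity of an exploring component}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The convex hull of the global modes is a compact subset of the interior of $\Xi$. So, for some $r'>0$, the interior points of $\Xi$ at distance more than $2r'$ from this hull form a non-empty open set. On the event in the statement, the conditional probabilities that a sample lies farther than $r'$ from its mean are summable, by the Gaussian tail bound. Almost surely on this event, the open set thus receives finitely many queries, and it contains a ball with rational center and radius that is never queried. By countability, there is a fixed ball for which this happens, together with the event, with positive probability.

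Choose distinct points $a_1,\dots,a_I$ in this ball, and smooth cutoffs $\varphi_i:\R^d\to[0,1]$ equal to $1$ near $a_i$. Take their supports disjoint, inside the ball, and within distance $\sqrt\eta$ of $a_i$. Define
\[
\ell'(\xi)=\ell(\xi)+\sum_{i=1}^I\varphi_i(\xi)\big(\ell^*+\eta-|\xi-a_i|^2-\ell(\xi)\big).
\]
Then $\ell\le\ell'\le\ell^*+\eta$, and $\ell'$ satisfies Assumption~\ref{ass} with global modes $a_1,\dots,a_I$. Run the algorithm on $\ell$ and $\ell'$ with the same random numbers. With positive probability, the two runs coincide and all means converge to points among $\xi_1^*,\dots,\xi_I^*$, none of which is a global mode of $\ell'$.
\end{proof}

\end{document}
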